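# A Short Proof of the Limit Formulas for Fisher Eigenvectors of Simple ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix of a two-layer ReLU network with random hidden weights has three leading groups of approximate eigenvectors. Ho, Takeishi and Takeuchi determined the functions that these vectors represent as the width tends to infinity. We give a short proof of all their limit formulas, with the exact constants and in every input dimension. The formulas are read off from the gradient of $\|x\|^2$ and the Hessian of $\|x\|^3$. The proof uses no spherical harmonics, marginal densities on the sphere, or mixed moments of coordinates.

## 1 Introduction

Consider a bias-free network with $d$ inputs, $m$ hidden units and output

$$
f_v(x)=X^\top v,\qquad X_j=\sigma(x^\top W_{*j}),\qquad \sigma(t)=\max\{t,0\}.
$$

Here $W_{*j}$ is the $j$th column of a $d\times m$ matrix $W$ with independent $N(0,1/m)$ entries, and only $v\in\mathbb R^m$ is trained. With standard Gaussian input and noise, the Fisher information matrix of $v$ is $J=\mathbb E_x[XX^\top]$. Takeishi, Iida and Takeuchi [7] found three groups of approximate eigenvectors that carry most of its trace.

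The main result of Ho, Takeishi and Takeuchi [4] gives the limit in probability of $f_v(x)$ for each of these vectors. The first group yields a multiple of $\|x\|$, the second yields $x_l/2$, and the third yields traceless quadratic forms divided by $\|x\|$.

This paper gives a simpler proof of that result. By the law of large numbers, all the limits are determined by

$$
\mathbb E\bigl[\sigma(x^\top Z)Z\bigr]
\qquad\text{and}\qquad
\mathbb E\Bigl[\sigma(x^\top Z)\frac{ZZ^\top}{\|Z\|}\Bigr],
\qquad Z\sim N(0,I_d).
$$

Now $(\sigma^2)'=2\sigma$ and $(\sigma^3)''=6\sigma$. Up to these factors, the two expectations are therefore the gradient and the Hessian, respectively, of the scalar functions

$$
\mathbb E\bigl[\sigma(x^\top Z)^2\bigr]\propto\|x\|^2
\qquad\text{and}\qquad
\mathbb E\Bigl[\frac{\sigma(x^\top Z)^3}{\|Z\|}\Bigr]\propto\|x\|^3 .
$$

The gradient gives the second group. The trace of the Hessian gives the first group, and its traceless part gives the third.

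The proof in [4] makes a separate computation for each group. For the first, it integrates against the density of one coordinate on the sphere. For the second, it conditions on a coordinate and evaluates a double integral arising from the normal distribution function. For the third, it rotates $x$ to an axis, expands the diagonal and off-diagonal cases in coordinates, and evaluates two integrals against the joint density of two coordinates on the sphere. We keep two ingredients of [4], the law of large numbers and the independence of the length and direction of $Z$, and replace these three computations.

Another route is harmonic analysis on the sphere, as applied to ReLU networks by Bach [1] and by Bietti and Mairal [2]. It covers all degrees, but it rests on the Funk–Hecke theorem and then requires the Gegenbauer coefficients of $\sigma$. Takeuchi et al. [8] use a power series of the limiting kernel to show that the functions above are its eigenfunctions, with bounds on the eigenvalues of the first and third groups. Li et al. [5] compute closely related moments over a half-sphere coordinate by coordinate, using reflections and conditional spherical symmetry. In our argument, differentiation produces every entry of the matrix at once, and only one scalar normalization is needed for it.

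The devices we use are classical. Derivatives of $x\mapsto\int|x^\top\xi|^p f(\xi)\,d\xi$ are studied in convex geometry, and our Hessian step is essentially the case of $p=3$ and constant $f$ in Lonke [6, formula (18)]. Lonke uses the integral to study the Hessian, whereas we use a known Hessian to evaluate the integral. We justify this step directly. Separating the radius from a homogeneous Gaussian integral is also standard; see Folland [3]. Our contribution is to reduce the theorems of [4] to these two steps.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$ for the beta function, and $\xrightarrow{p}$ for entrywise convergence in probability as $m\to\infty$ with $d$ and $x$ fixed. Put

$$
c_d=\frac{d}{2\pi(d+1)}\,B\Bigl(\frac d2,\frac12\Bigr).
$$

### 2.2 The Approximate Eigenvectors

We follow the normalization of [4]. The columns of $W$ are almost surely nonzero. For $1\le l\le d$ and $1\le\alpha\le\beta\le d$, define vectors in $\mathbb R^m$ by

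$$
v^{(0)}_j=\frac{\|W_{*j}\|}{\sqrt d},\qquad
v^{(l)}_j=W_{lj},\qquad
v^{(\alpha,\beta)}_j=\sqrt{d+2}\,\frac{W_{\alpha j}W_{\beta j}}{\|W_{*j}\|}.
$$

From the diagonal vectors, form

$$
\tilde v^{(\gamma)}=\frac1{\sqrt2}\Bigl(v^{(\gamma,\gamma)}-\sqrt{\frac{d+2}{d}}\;v^{(0)}\Bigr)\quad(1\le\gamma\le d),
$$

$$
\bar v^{(\gamma)}=\tilde v^{(\gamma)}-\frac{\tilde v^{(d)}}{\sqrt d+1}\quad(1\le\gamma\le d-1).
$$

The vector $\bar v^{(\gamma)}$ is called $v^{(\gamma)}$ in [4]; the bar distinguishes it from $v^{(l)}$. The first group is $v^{(0)}$, the second consists of the $v^{(l)}$, and the third consists of the $\bar v^{(\gamma)}$ and the $v^{(\alpha,\beta)}$ with $\alpha<\beta$.

### 2.3 Gaussian Moments

Let $Z\sim N(0,I_d)$. Its length $R=\|Z\|$ and direction $U=Z/R$ are independent, and $R$ has density proportional to $r^{d-1}e^{-r^2/2}$ on $(0,\infty)$. Also, $x^\top Z\sim N(0,\|x\|^2)$. The integral $\int_0^\infty r^{a-1}e^{-r^2/2}\,dr=2^{a/2-1}\Gamma(a/2)$ thus gives the usual moments

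$$
\mathbb E\bigl[\sigma(x^\top Z)^2\bigr]=\frac{\|x\|^2}{2},\qquad
\mathbb E\bigl[\sigma(x^\top Z)^3\bigr]=\frac{2\|x\|^3}{\sqrt{2\pi}},
\tag{1}
$$

$$
\mathbb E[R^2]=d,\qquad
\mathbb E[R^3]=\frac{2^{3/2}\,\Gamma(\frac{d+3}2)}{\Gamma(\frac d2)}=\frac{\sqrt{2\pi}\,(d+1)}{B(\frac d2,\frac12)}.
\tag{2}
$$

## 3 Main Results

We treat the three groups together through one random vector and one random matrix,

$$
L=\sum_{j=1}^m X_jW_{*j},\qquad
M=\sum_{j=1}^m X_j\frac{W_{*j}W_{*j}^\top}{\|W_{*j}\|}.
$$

Both statements below are proved in the appendices.

**Lemma 3.1.** *Let $d\ge1$ and $x\in\mathbb R^d\setminus\{0\}$. Then*

$$
L\xrightarrow{p}\frac x2,\qquad
M\xrightarrow{p}c_d\Bigl(\|x\|I_d+\frac{xx^\top}{\|x\|}\Bigr).
$$

Taking entries and the trace gives Theorems 3.1, 3.2, 3.4 and 3.5 of [4], together with Lemma 3.3 of that paper.

**Theorem 3.2** (Ho, Takeishi and Takeuchi)**.** *Let $d\ge1$. For every $x\in\mathbb R^d$,*

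$$
X^\top v^{(0)}\xrightarrow{p}\frac{\sqrt d}{2\pi}B\Bigl(\frac d2,\frac12\Bigr)\|x\|,
\tag{3}
$$

$$
X^\top v^{(l)}\xrightarrow{p}\frac{x_l}2\qquad(1\le l\le d).
\tag{4}
$$

*For every $x\ne0$,*

$$
X^\top\tilde v^{(\gamma)}\xrightarrow{p}c_d\sqrt{\frac{d+2}2}\Bigl(\frac{x_\gamma^2}{\|x\|}-\frac{\|x\|}d\Bigr)\qquad(1\le\gamma\le d),
\tag{5}
$$

$$
X^\top\bar v^{(\gamma)}\xrightarrow{p}c_d\sqrt{\frac{d+2}2}\Bigl(\frac{x_\gamma^2}{\|x\|}-\frac1{\sqrt d+1}\frac{x_d^2}{\|x\|}-\frac{\|x\|}{d+\sqrt d}\Bigr)\qquad(1\le\gamma\le d-1),
\tag{6}
$$

$$
X^\top v^{(\alpha,\beta)}\xrightarrow{p}c_d\sqrt{d+2}\;\frac{x_\alpha x_\beta}{\|x\|}\qquad(1\le\alpha<\beta\le d).
\tag{7}
$$

**Remark:** The statements in [4] assume $d>2$, which is needed for two coordinates on the sphere to have a joint density. Our proof does not use that density, so the assumption can be dropped.

## 4 Conclusion and Discussion

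All the limits in Theorem 3.2 come from derivatives of two radial functions. This explains why the same beta function appears in the first and third groups: they are the trace and the traceless part of one matrix, $\frac{c_d}{3}\nabla^2\|x\|^3$. It also explains why the two spherical integrals evaluated at the end of [4] are in the ratio $2:1$. That is the ratio of the radial eigenvalue of $\nabla^2\|x\|^3$ to the tangential one.

## 5 Limitations

The formulas in Theorem 3.2 are due to [4], and as there, they concern fixed $d$ and $x$. The interpretation of the vectors in Section 2.2 as approximate eigenvectors of $J$ comes from [7]. We neither use nor reprove it. Our argument relies on the rotational symmetry of the hidden weights and on the absence of biases.

## Appendix

### A Proof of Lemma 3.1

Write $Z=RU$. The independence of $R$ and $U$, followed by (1) and (2), gives for all $x\in\mathbb R^d$

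$$
\mathbb E\Bigl[\frac{\sigma(x^\top Z)^3}{\|Z\|}\Bigr]
=\mathbb E[R^2]\,\mathbb E\bigl[\sigma(x^\top U)^3\bigr]
=\frac{\mathbb E[R^2]}{\mathbb E[R^3]}\,\mathbb E\bigl[\sigma(x^\top Z)^3\bigr]
=2c_d\|x\|^3.
\tag{8}
$$

Differentiate the first identity of (1) once and (8) twice with respect to $x$. We may do so under the expectation: $\sigma^2$ is $C^1$, $\sigma^3$ is $C^2$, and for $x$ in a bounded set each derivative taken is bounded by a constant times the integrable variable $\|Z\|^2$. For $x\neq0$, we obtain

$$
2\,\mathbb E\bigl[\sigma(x^\top Z)Z\bigr]=x,\qquad
6\,\mathbb E\Bigl[\sigma(x^\top Z)\frac{ZZ^\top}{\|Z\|}\Bigr]
=6c_d\Bigl(\|x\|I_d+\frac{xx^\top}{\|x\|}\Bigr).
\tag{9}
$$

The vectors $Z^{(j)}=\sqrt m\,W_{*j}$ are independent copies of $Z$, and by homogeneity

$$
L=\frac1m\sum_{j=1}^m\sigma(x^\top Z^{(j)})Z^{(j)},\qquad
M=\frac1m\sum_{j=1}^m\sigma(x^\top Z^{(j)})\frac{Z^{(j)}Z^{(j)\top}}{\|Z^{(j)}\|}.
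$$

The lemma follows from (9) and the weak law of large numbers. ∎

### B Proof of Theorem 3.2

If $x=0$, both sides of (3) and (4) vanish. Let $x\ne0$. The definitions in Section 2.2 say that

$$
X^\top v^{(0)}=\frac{\operatorname{tr}M}{\sqrt d},\qquad
X^\top v^{(l)}=L_l,
$$

$$
X^\top\tilde v^{(\gamma)}=\sqrt{\frac{d+2}2}\Bigl(M_{\gamma\gamma}-\frac{\operatorname{tr}M}d\Bigr),\qquad
X^\top v^{(\alpha,\beta)}=\sqrt{d+2}\,M_{\alpha\beta}.
$$

Insert the limits of Lemma 3.1, noting that $\operatorname{tr}M\xrightarrow{p}(d+1)c_d\|x\|$. This gives (3), (4), (5) and (7). Finally, (6) follows from (5) and the definition of $\bar v^{(\gamma)}$, because $\frac1d\bigl(1-\frac1{\sqrt d+1}\bigr)=\frac1{d+\sqrt d}$. ∎
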